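# Which Mazes Can a Shallow Policy Solve? One Cycle Is Too Many

Claude

*Autonomous unpublished manuscript*

## Abstract

A policy can reach a goal without being able to compute a path to it. Mao et al. (2023) exploit this to obtain finite-depth relational neural network policies for acyclic mazes, which simply follow a wall. We show that this result cannot be extended to mazes with a single cycle. Consider a deterministic policy that sees the whole $n\times n$ maze at every step, may take any number of steps, and keeps up to $0.49\log\log n$ bits of memory. If it is a relational network, it needs depth $\Omega(\log n)$, whatever its breadth, precision and aggregation function. If it is an arbitrary Boolean circuit of depth $D$, it needs size $\exp(n^{\Omega(1/D)})$, so positional encodings do not rescue shallow networks with max aggregation. Both bounds are matched by memoryless policies that find shortest paths in all mazes.

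## 1 Introduction

Mao et al. (2023) compile goal regression into relational neural networks (RelNNs) whose depth grows with the planning horizon or with the regression tree. They also observe that a *shortcut* can remove this growth. Their most striking example is the acyclic maze (their Section 4.3 and Appendix B.3). Finding the first step of a shortest path requires long-range reasoning, yet a finite-depth network that keeps one hand on the wall always arrives.

It is natural to ask how far this shortcut extends, and the usual lower-bound tools do not say. They show that a network cannot compute some function, such as connectivity or the distance to the goal. The wall follower computes neither, because the environment carries out the long computation for it. Symmetry arguments do not help either, since a grid with compass directions has no symmetries. A lower bound must defeat the closed loop of policy and environment.

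In this paper, we prove such bounds. Suppose that a policy with $m$ bits of memory solves every $n\times n$ maze with at most one cycle. Then

$$
D+4^m=\Omega(\log n)\quad\text{if it is a RelNN of depth } D,
$$

$$
D\log\log S+4^m=\Omega(\log n)\quad\text{if it is a Boolean circuit of depth } D \text{ and size } S.
$$

The proof has two parts. We first trap every controller that senses only its immediate surroundings, even one with a different program at each cell. We then construct mazes on which a shallow policy, despite its global view, behaves as such a controller.

These results have two implications. First, the acyclicity hypothesis of Mao et al. is exact: one cycle makes reaching the goal as deep a computation as optimal planning in arbitrary mazes. Second, unbounded depth can be necessary in a reversible domain of regression width zero, even when plan length is ignored. Section 2 defines the models, Section 3 constructs the traps, Section 4 proves the lower bounds, and Section 5 gives matching upper bounds and limitations.

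## 2 Preliminaries: Maze Domain and Policies

Let $\Gamma_n$ be the $n\times n$ grid graph, whose vertices we call cells. A *maze* $Z$ is a set of *open* edges of $\Gamma_n$. It need not be connected. A problem consists of a maze, a start cell and a goal cell $g$ in the same component. In STRIPS, the atoms are $\mathit{east}(u,v)$, $\mathit{north}(u,v)$, $\mathit{open}(u,v)$ and $\mathit{at}(u)$, and the only action moves the agent along an open edge. Regressing $\mathit{at}(g)$ along a shortest path requires no constraints, so the regression width is zero. A *one-cycle maze* contains at most one cycle. Logarithms are in base 2, and $n\ge4$.

A *policy with $m$ bits of memory* maps the maze, the goal, the current cell and a memory state $q\in\{0,1\}^m$ to a move and a new memory state. A move is a compass direction or "stay", and moving into a wall leaves the agent in place. The policy *solves* a problem if the agent eventually visits $g$. We write $K=2^m$. The policy may depend on $n$ arbitrarily. Our lower bounds hold for every initial memory state, even one chosen with knowledge of the problem.

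**Relational networks.** A network in $\mathit{RelNN}[D,B]$ has $D$ layers of features on tuples of at most $B$ cells. The initial feature of a tuple lists the memory bits, the equalities among its entries, and the atoms that hold among them, including a goal marker. The next feature of $\bar v$ is an arbitrary function of the current features of the tuples $\bar w$ formed from entries of $\bar v$, and of the multisets of current features of $(\bar w,u)$ as $u$ ranges over all cells. The output is read from the feature of the empty tuple. This includes Neural Logic Machines with any aggregator and any precision (Luo et al., 2022).

**Boolean circuits.** A policy has *size $S\ge n$ and depth $D\ge1$* if, for each fixed goal, cell and memory state, each of its $m+3$ output bits has a circuit of this size and depth. The circuits have AND and OR gates of unbounded fan-in. Their inputs are the edge bits of $Z$ and the negations of these bits.

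The second model allows arbitrary positional encodings. For example, take a RelNN of constant breadth with $O(\log n)$-bit features and max or min aggregation, and give it any extra inputs that do not depend on the walls. Each layer is then a circuit of polynomial size and constant depth. Transformers with unique hard attention and a fixed number of layers also have such circuits (Hao et al., 2022).

## 3 Local Controllers and Rank

### 3.1 Local Controllers

**Definition 3.1 (Local controller).** A $K$-state local controller on a graph $G$ has *configurations* $(v,q)$, where $v$ is a vertex and $q$ is one of $K$ states. Each configuration names one edge $e$ at $v$ and two possible next configurations. The first is at $v$ and is used if $e$ is closed. The second is at either end of $e$ and is used if $e$ is open.

The tables at different vertices are unrelated. Thus the controller knows $G$ and its own position, but senses only one edge at a time. A configuration that is its own next configuration in both cases is *stuck*.

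**Theorem 3.1 (One-cycle traps).** For every $K$ there are $M=2^{O(K^2)}$ and a vertex $g$ of $\Gamma_M$ with the following property. For every $K$-state local controller on $\Gamma_M$, some connected subgraph $y$ contains $g$ and exactly one cycle, and has a vertex from which the controller never reaches $g$ when the open edges are those of $y$. This holds for every initial state.

### 3.2 Rank of a Subgraph

We measure how many states can survive a trip through a subgraph.

**Definition 3.2 (Strands and rank).** A *strand* is a directed edge $(u,v)$ together with a configuration at $v$ that the controller can enter by crossing this edge from $u$. The *rank of an edge* is its number of strands, counting both directions.

Suppose that the graph has two terminals and that the open edges are those of $T$. A *traversal* is a run from a configuration at one terminal to a configuration at the other that visits neither terminal in between. The *rank of $T$* is the number of configurations at which traversals end. It is at most $2K$.

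**Lemma 3.1 (Rank drop or trap).** For every $K$ there is a connected planar graph $H$ with $O(4^K)$ edges, maximum degree 4, and two terminals of degree 1 on its outer face, with the following property. If every edge has rank at most $r$ under a $K$-state local controller on $H$, then one of the following holds:

1. Some subtree containing both terminals has rank less than $r$.
2. Some connected subgraph contains both terminals and exactly one cycle, and has a vertex from which the controller never reaches a terminal, for any initial state.

*Proof idea.* If the rank never drops, the controller can neither merge two strands nor turn one back along a corridor. This forces it to follow walls, with a private notion of "clockwise" at each junction. Two junctions with the same notion can be wired into a cycle whose exit lies on the side that the controller never touches. Theorem 3.1 follows by substituting $H$ into itself $2K+1$ times, since the rank cannot drop that often. Appendix A gives both proofs in full.

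## 4 Policy Realization

### 4.1 From Policies to Local Controllers

Fix $M$ and $g$ as in Theorem 3.1. We write a subgraph $y$ of $\Gamma_M$ as a vector of bits $y_e$.

**Definition 4.1 (Local family).** Consider mazes $Z_y$, one for each $y$, in which fixed cells called *hubs* represent the vertices of $\Gamma_M$ and the goal is the hub $g$. The family is *local* for a policy if there are sets of cells $R_e$, each containing the two ends of $e$ and no other hub, such that:

- **(a)** A walk that leaves a hub $v$ stays in one set $R_e$ until it next meets a hub. The edge $e$ is incident with $v$ and is determined by the first step. The walk can reach the other end of $e$ only if $y_e=1$.
- **(b)** At each cell of $R_e$, the incident walls and the policy's outputs for all memory states depend on $y$ only through $y_e$.
- **(c)** $Z_y$ has as many cycles as $y$, and hubs connected in $y$ are connected in $Z_y$.

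**Lemma 4.1.** A policy with $K$ memory states that has a local family fails on some one-cycle maze.

*Proof.* Each hub lies in at least two sets $R_e$. By (b), the agent's first step from a hub is therefore independent of $y$. If it stays in place, let $e$ be any incident edge. Otherwise let $e$ be given by (a). The agent's next configuration at a hub depends only on $y_e$. If there is none, declare that outcome to be the current configuration. This defines a local controller on $\Gamma_M$. Take $y$ from Theorem 3.1. By (c), $Z_y$ gives a solvable one-cycle problem, and the policy never reaches its goal. ∎

### 4.2 Relational Neural Networks

**Theorem 4.1 (Depth of RelNN policies).** If a policy in $\mathit{RelNN}[D,B]$ with $m$ bits of memory solves all $n\times n$ one-cycle mazes, then $D+4^m=\Omega(\log n)$. The implied constant is absolute.

*Proof sketch.* Stretch each edge of $\Gamma_M$ into a long corridor with a door in the middle. Pair each door with a decoy in the opposite state, so that global aggregation cannot count the open doors. See Appendix B.1 for the full proof.

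### 4.3 Boolean Circuits

Long corridors do not work against circuits, since a single gate can inspect a distant door. Even a door that no single step can read may be decoded over many steps, using the memory. We therefore hide where the doors are.

**Theorem 4.2 (Size and depth of circuit policies).** If a policy of size $S$ and depth $D$ with $m$ bits of memory solves all $n\times n$ one-cycle mazes, then $D\log\log S+4^m=\Omega(\log n)$.

*Proof sketch.* We build a grid of *links*, each passable exactly when its private bits have odd parity. After a random restriction, each output of the policy queries only a few bits, and its queries are independent of which links are passable. We route each edge of $\Gamma_M$ along a random path of $O(W)$ links, with a door at one of about $W^2$ possible places. All the cells along one path together make too few queries to find the door of another path. See Appendix B.2 for the full proof.

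## 5 Problem Analysis and Results

The following upper bounds use standard constructions.

**Proposition 5.1.** For large $n$, all $n\times n$ mazes are solved by each of the following:

1. An optimal memoryless policy in $\mathit{RelNN}[O(\log n),3]$.
2. An optimal memoryless policy of size $S$ and depth $O(\log n/\log\log S)$, whenever $2^{\log^2 n}\le S\le2^n$.
3. A policy of polynomial size and constant depth with $O(\log n)$ bits of memory.

*Proof.* For (1), start from the one-step distances and apply $d(u,v)\leftarrow\min_w\,[d(u,w)+d(w,v)]$ a total of $\lceil2\log n\rceil$ times. Then take the first direction that reduces the distance to $g$.

For (2), compute the predicates $d(u,v)\le\ell$ by taking an OR over all choices of $k-1$ intermediate cells. Each round multiplies the range of $\ell$ by $k$, so the size is $n^{O(k)}$ and the depth is $O(\log n/\log k)$. Take $k$ to be a small constant times $\log S/\log n$, which is $\Omega(\sqrt{\log S})$.

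For (3), a finite automaton with two pebbles can search every finite plane maze (Blum and Kozen, 1978). Store its state and the positions of its pebbles in memory. For a fixed cell and memory state, the next step depends only on four walls. ∎

Table 1 combines these bounds with Section 4. "Small" memory means at most $0.49\log\log n$ bits, so that $4^m=o(\log n)$.

| Mazes | Policy class | Memory | Depth |
|---|---|---|---|
| Acyclic | RelNN or polynomial size | 2 bits (heading) | $O(1)$, by wall following |
| One-cycle, or all | RelNN, any breadth $B\ge3$ | small | $\Theta(\log n)$ |
| One-cycle, or all | Size $2^{\log^2n}\le S\le2^n$ | small | $\Theta(\log n/\log\log S)$ |
| One-cycle, or all | Polynomial size | small | $\Omega(\log n/\log\log n)$, $O(\log n)$ |
| All | Polynomial size | $O(\log n)$ bits | $O(1)$ |

*Table 1: Depth needed to reach the goal, with no limit on plan length.*

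**Consequences for planning.** A truck on a two-way road map is an agent in a maze. The unbounded depth that Mao et al. report for their road-network version of Logistics is therefore necessary even for satisficing plans. Moreover, a shortcut predicate cannot remove this need if it is computable by circuits of constant depth and polynomial size, because it can be absorbed into the policy in Theorem 4.2.

**Limitations.** We do not determine the memory needed at constant depth, which lies between $\Omega(\log\log n)$ and $O(\log n)$ bits. Neither theorem covers sum or softmax aggregation *combined with* positional encodings. Determinism is essential, since a random walk solves every maze. Finally, the fourth row of Table 1 has a gap. Raising its lower bound asymptotically would separate NL from nonuniform $\mathrm{NC}^1$, because shortest paths are in NL and $\mathrm{NC}^1$ has polynomial-size circuits of depth $O(\log n/\log\log n)$.

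## 6 Related Work and Conclusion

Existing limits on relational networks for planning mostly exhibit states that a network cannot distinguish (Horčík and Šír, 2024; Drexler et al., 2024). Khandelwal and Sheth (2026) give such states, with different optimal plan lengths, at every Weisfeiler–Leman dimension. Luo et al. (2022) study the depth needed for connectivity. These results constrain what one forward pass can compute, and by themselves do not exclude shortcuts such as wall following.

The closest earlier work concerns automata in labyrinths. Budach (1978) proved that no finite automaton searches all plane mazes, and Müller (1979) obtained traps with three wall components. Kilibarda (2017) reduced finite automata to the left-hand or right-hand rule, and Bojańczyk and Colcombet (2006) obtained a similar normal form for tree-walking automata. Lemma A.2 is in this tradition, and minimizing the number of surviving states is an idea from Sipser (1980). Those automata sense only locally and do not know their position. Theorem 3.1 allows a different table at every vertex and uses a single cycle, and Section 4 allows a view of the whole maze.

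Local controllers also resemble failover routing schemes. Foerster et al. (2021) prove impossibility on planar networks without rewritable memory. Memory lower bounds are known for directed networks (Kawashima et al., 2026) and for links that change during routing (Dai et al., 2024). Our edges are undirected and static. Encoding parity as connectivity goes back to Furst et al. (1984), and Faust et al. (2010) use parity shares to hide data from shallow circuits.

**Conclusion.** For deterministic policies with small memory, wall following is as far as finite depth goes. One cycle already requires the depth that suffices for optimal planning in all mazes. It would be interesting to know whether constant depth needs $\Omega(\log n)$ bits of memory, and whether threshold gates with positional encodings can do better.

# Appendix

Appendix A proves the results on local controllers. Appendix B proves the two policy lower bounds.

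## A Proofs for Local Controllers

### A.1 The Graph $H$

Let $L=4^K+1$. The graph $H$ is the grid on $\{-8,\dots,8\}\times\{-2,\dots,6L+5\}$, with one pendant terminal attached to each of its two top corners.

A *coarse edge* is a straight path of length 3 between two points of $(3\mathbb Z)^2$ in $[-6,6]\times[0,6L+3]$. A *coarse tree* is a tree that is a union of coarse edges and has maximum degree exactly 3. Its vertices of degree 3 are *junctions*.

**Lemma A.1.** Any two leaves $u,u'$ of a coarse tree $T$ can be joined to the two terminals by disjoint paths that meet $T$ only in $u$ and $u'$.

*Proof.* The grid vertices with neither coordinate divisible by 3 form $2\times2$ blocks. Two neighboring blocks are joined by two disjoint paths of length 2, and these avoid $T$ unless a coarse edge of $T$ separates the blocks. Let $J$ be the union of the blocks and all these paths that avoid $T$.

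The tree $T$ has no cycle and lies inside the outer ring of blocks, so $J$ connects all blocks. Each block is a 4-cycle and each connection consists of two disjoint paths, so $J$ is 2-connected.

Each leaf of $T$ has a neighbor in $J$, in any direction that $T$ does not use. Distinct leaves have distinct such neighbors, and both top corners lie in $J$. Menger's theorem gives two disjoint paths in $J$ from the two neighbors to the two corners. ∎

### A.2 Constant Rank Forces Wall Following

For the rest of the proof of Lemma 3.1, assume that alternative (1) fails. Thus every edge has rank at most $r$, and every subtree containing both terminals has rank at least $r$.

Suppose that the open edges form a coarse tree $T$. The *successor* of a strand is the next strand that the run takes. It depends only on the strand and on which edges are open at its head. A *passage* $a\to b$ at a vertex is an arrival on a strand of edge $a$ whose successor lies on edge $b$.

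**Lemma A.2 (Wall following).** The successor map is a permutation of the strands of $T$. Each orbit goes straight through vertices of degree 2 and turns back at leaves. At each junction, its passages follow one fixed cyclic order of the three edges, which we call its *orientation* there. Consequently, each orbit repeats a tour that crosses every directed edge of $T$ exactly once.

*Proof.* We first prove the following property.

> **(P)** Let $a,b$ be distinct edges of $T$ at a vertex $v$. A run that arrives at $v$ through $a$ leaves through $b$ before it leaves through $a$. This gives a bijection from the strands entering through $a$ to the strands leaving through $b$.

Extend $a,b$ to a path between two leaves. Use Lemma A.1 to extend $T$ to a tree $T^+$ in which this path is part of the path between the terminals. Call the direction from $a$ to $b$ forward. Let $f$ and $f'$ count the end configurations of forward and backward traversals of $T^+$.

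Choose $f$ forward traversals with distinct ends. By determinism, no configuration occurs twice among them. Each crosses every edge $e$ of the terminal path forward, so $e$ has at least $f$ forward strands. Similarly, it has at least $f'$ backward strands. Since $f+f'\ge r\ge\operatorname{rank}(e)$, both bounds are equalities.

Hence each chosen traversal crosses $e$ forward exactly once, and every forward strand of $e$ is used by exactly one of them. As $T^+$ is a tree, none crosses $e$ backward. Apply this to $a$ and $b$. Between these two crossings, the run stays at $v$ or in a third branch at $v$, where $T^+$ and $T$ coincide. This proves (P).

*Degree 2.* By (P), the successor map goes straight through the vertex and is bijective in each direction.

*Junctions.* Let the edges be $a,b,c$. By (P), every entering strand has a successor, which lies on a different edge. Two strands entering through $a$ cannot share a successor, by the bijections in (P). Suppose that strands entering through $a$ and through $b$ shared a successor. That successor would lie on $c$. Their common continuation would have to leave through $b$ before $a$, and also through $a$ before $b$, which is impossible.

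So the successor map is injective at the junction. By (P), all six directed edges there have equally many strands, so it is a bijection from entering to leaving strands. Moreover:

> **(Q)** A passage $a\to b$ is followed, at the same junction, by a passage $b\to c$.

Indeed, (P) for $a,c$ forces the run to return through $b$ and forbids it to leave next through $a$. It cannot leave next through $b$ either, as shown above.

*Leaves.* Trace a strand entering a leaf backward through the bijections above. It comes from a unique passage $a\to b$ at the nearest junction. By (Q), it has a successor. If two such strands shared a successor, their runs would continue to the same passage $b\to c$. By (Q), both would have come from the same edge $a$, contradicting the bijection in (P) for $a,c$.

The successor map is therefore defined everywhere and injective, so it is a permutation. Property (Q) gives the orientations. A walk on a tree that follows a cyclic order at every vertex is the usual tour around that tree. ∎

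**Lemma A.3 (Pruning).** Let the coarse tree $T'$ arise from the coarse tree $T$ by deleting everything beyond a directed edge $e$, so that the head of $e$ becomes a leaf. For every strand $\sigma$ of $T'$, its orbits in $T$ and in $T'$ have the same orientation at each junction of $T'$.

*Proof.* The successor maps agree at every vertex of $T'$ except the head of $e$. So the two orbits agree from $\sigma$ up to their first strand $\sigma'$ on $e$. Followed backward from $\sigma'$, they agree until they reach a strand on the reverse of $e$. In $T'$, this stretch is a whole tour, so it includes a passage at every junction. ∎

### A.3 Proof of Lemma 3.1

Write $\langle i,j\rangle$ for the point $(3i,3j)$. For $1\le i\le L$, let $z_i=\langle0,2i\rangle$. Let the *fork* $F_i$ consist of the three coarse edges going left, right and up from $z_i$.

Let the comb $X$ consist of the vertical segment from $\langle-2,0\rangle$ to $\langle-2,2L\rangle$, together with the teeth from $\langle-2,2i\rangle$ to $\langle-1,2i\rangle$. Let $Y$ be its mirror image on the right. For $I\subseteq[L]=\{1,\dots,L\}$, define the coarse trees

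$$
X_I=X\cup\bigcup_{i\in I}F_i,\qquad Y_I=Y\cup\bigcup_{i\in I}F_i .
$$

**Two junctions of the same color.** The *root strands* of a comb are the strands leaving its lowest vertex. There are at most $K$ of them. For each root strand of $X$, record the orientation at $z_i$ of its orbit in $X_{[L]}$, as one of the two cyclic orders of {up, left, right}. Do the same for $Y$. These records give $i$ one of at most $4^K$ colors, so some $i<j$ have the same color.

The tree $X_{\{i,j\}}$ arises from $X_{[L]}$ by pruning forks one at a time, and each of its orbits contains a root strand. By Lemma A.3, every orbit in $X_{\{i,j\}}$ has the same orientation at $z_i$ as at $z_j$. The same holds in $Y_{\{i,j\}}$.

**The trap.** Open $X_{\{i,j\}}\cup Y_{\{i,j\}}$. Also open the column from $\langle0,2j+1\rangle$ to the top row of $H$, the top row itself, and the two terminal edges. This subgraph is connected and has exactly one cycle, which passes through $z_i$ and $z_j$. Start the controller at the leaf $\langle0,2i+1\rangle$, in any state. To reach a terminal, it must leave $z_j$ upward.

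Suppose that a passage at $z_i$ or $z_j$ exits to the left. Until its next passage at one of these two vertices, the run follows an orbit of $X_{\{i,j\}}$. That orbit is a tour. So the next such passage is at the other vertex, enters from the left, and has the same orientation. The same holds on the right, using $Y_{\{i,j\}}$. A passage that exits $z_i$ upward is followed by a passage at $z_i$ of the same orientation, by (Q).

If the controller moves at all, its first passage at a junction enters $z_i$ from above. By symmetry, suppose that it exits to the left. The passages at the two vertices are then

$$
\text{up}\to\text{left at }z_i,\qquad \text{left}\to\text{right at }z_j,\qquad \text{right}\to\text{up at }z_i,
$$

repeated forever. The controller never leaves $z_j$ upward, so alternative (2) holds. ∎

### A.4 Proof of Theorem 3.1

Let $G_0$ be a single edge whose ends are its terminals. Obtain $G_{h+1}$ by replacing each edge of $H$ with a copy of $G_h$. The graph $G_{2K+1}$ is planar, has maximum degree 4, and has $2^{O(K^2)}$ edges.

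Every planar graph of maximum degree 4 has a subdivision that is a subgraph of a grid of polynomial size (Valiant, 1981). Fix such a subdivision $G\subseteq\Gamma_M$ of $G_{2K+1}$, with $M=2^{O(K^2)}$, and let $g$ be one of its terminals. Keep all edges outside $G$ closed. A local controller on $\Gamma_M$ then acts as a local controller on $G$. We restrict it to a subdivided copy of $G_h$ by making every configuration that names an edge outside the copy stuck.

Suppose that the controller has no trap as in the theorem. We show by induction on $h$ that every copy of $G_h$ has a subtree that contains its terminals and has rank at most $2K-h$. For $h=0$, take the whole path.

Let $C$ be a copy of $G_{h+1}$. Each edge $e$ of $H$ corresponds to a copy $C_e$ of $G_h$, with a subtree $T_e$ of rank at most $r=2K-h$. Define a local controller on $H$ as follows. "Edge $e$ is open" means that exactly $T_e$ is open in $C_e$, and "$e$ is closed" means that all of $C_e$ is closed. One step runs the original controller until it is next at a vertex of $H$. If that never happens, the outcome is the current configuration. Such a step involves only one $C_e$, and every edge of $H$ has rank at most $r$. Apply Lemma 3.1.

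In alternative (1), replacing each edge $e$ of the subtree by $T_e$ gives a subtree of $C$ of rank at most $r-1$, as required.

In alternative (2), the same replacement gives a connected subgraph of $C$ with exactly one cycle. Add a shortest path in $G$ from $g$ to the set of terminals of $C$. This path avoids the interior of $C$ and creates no cycle. From the given start, the controller never reaches a terminal of $C$, so it never reaches $g$. This is a trap, contrary to our assumption.

The induction is complete. At $h=2K+1$ it gives a negative rank, which is a contradiction. ∎

## B Proofs for Policy Circuit Complexity

Throughout, $M=2^{O(K^2)}$ and $g$ are as in Theorem 3.1.

### B.1 Proof of Theorem 4.1

The *$d$-neighborhood* of a tuple is the structure induced on the cells within grid distance $d$ of its entries, with the tuple marked. Two inputs are *$d$-equivalent* if some bijection between their cells preserves the isomorphism types of $d$-neighborhoods. We use the standard extension lemma for Hanf locality (Libkin, 2004, Chapter 4):

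> If two structures are $d$-equivalent and $\bar u,\bar v$ have isomorphic $(3d+1)$-neighborhoods, then there is a bijection $\phi$ such that $(\bar u,w)$ and $(\bar v,\phi(w))$ have isomorphic $d$-neighborhoods for all $w$.

Put $\rho=3^D$, and take two $\rho$-equivalent inputs with the same memory state. By induction on $\ell\le D$, tuples with isomorphic $\frac{3^\ell-1}{2}$-neighborhoods have equal features at layer $\ell$. In the inductive step, the bijection $\phi$ matches the aggregated multisets. In particular, the network has the same output on both inputs.

Suppose that $n\ge40\rho(M+1)$. Place the hubs at $(20\rho i,20\rho j)$ for $1\le i,j\le M$. For each edge $e$ of $\Gamma_M$, let $R_e$ be the straight corridor between its hubs. All its edges are open except one middle edge, the *door*, which is open exactly when $y_e=1$.

Copy the part of this corridor within distance $4\rho$ of the door, translated by $(20\rho M,0)$. In this *decoy*, open the door exactly when $y_e=0$. Close all other edges. The decoys are disjoint and acyclic, so conditions (a) and (c) of Definition 4.1 hold.

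Put the agent in $R_e$ and flip $y_{e'}$, where $e'\ne e$. Consider the bijection that swaps, by translation, the cells within distance $\rho$ of the door of $e'$ with the corresponding cells near its decoy, and fixes all other cells. The neighborhoods of the swapped cells contain no agent, goal, other door or grid boundary. The neighborhoods of all other cells are unchanged. So the two inputs are $\rho$-equivalent, and the output does not change. This proves (b).

By Lemma 4.1, the policy fails. Hence $n<40\cdot3^D(M+1)$, which gives $\log n=O(D+4^m)$. ∎

### B.2 Proof of Theorem 4.2

We use the following consequence of the switching lemma (Håstad, 1986; see O'Donnell, 2014, Chapter 4).

> There is an absolute constant $c_0$ with this property. Let $f$ have a circuit of size $S$ and depth $D$, and let $s\ge\max(2,\log S)$ be an integer. Independently leave each variable free with probability $p=s^{-c_0D}$, and otherwise fix it to a uniform bit. Except with probability at most $2^{-s}$, the restricted function has a decision tree of depth at most $s$.

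Set $s=\lceil5\log S\rceil$, and let $t$ be the least power of two that is at least $8s/p$. Put $W=c_1M^4t^2K^2s$, where $c_1$ is a large absolute integer. We show that the policy fails if $n\ge36tWM$. Since $t=s^{O(D)}$, this proves that $\log n=O(4^m+D\log\log S)$.

**Step 1: Parity locks.** For each bit $b$, we build a *lock* $\Lambda_t^b$ on $t$ variables. It occupies $[0,4t-3]\times[0,t-1]$ and has its terminals at the bottom corners. Each of its edges is a constant or a literal. Its open edges always form a forest, and they connect the terminals exactly when the variables have parity $b$.

The lock $\Lambda_1^b$ is a single edge. To build $\Lambda_{2t}^b$, form two rows, indexed by $c\in\{0,1\}$. Row $c$ consists of $\Lambda_t^c$ on the first $t$ variables, an open edge, and $\Lambda_t^{b\oplus c}$ on the other $t$ variables. Place row 1 directly above row 0. Join their left ends by an open path through one new column, and do the same on the right. The two rows are never both passable, so no cycle arises, and the other properties follow by induction.

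Now scale a grid $\Gamma_{3WM}$ by the factor $12t$, and replace each of its edges by a *link*. The link from $(0,0)$ to $(12t,0)$ is an open corridor with a lock $\Lambda_t^1$ inserted in the box $[4t,8t)\times[0,4t)$. Vertical links are its reflection in the diagonal. Each link has its own $t$ variables and $O(t^2)$ cells, and links meet only at their ends. Close all remaining edges.

An assignment $x$ to all variables thus defines an $n\times n$ maze $Z(x)$. A link is passable exactly when its parity is odd. In the unscaled grid, place the hubs at $(3Wi,3Wj)$ for $0\le i,j<M$, and fix the goal at the hub $g$.

**Step 2: Restriction.** For every cell and memory state, each output bit of the policy on $Z(x)$ is a function of $x$ with a circuit of size $S$ and depth $D$. There are at most $n^2K(m+3)\le n^3$ such functions, and $2^{-s}\le n^{-5}$.

Apply the random restriction. By the Chernoff bound, a given link retains at most $s$ free variables with probability at most $e^{-tp/8}\le e^{-s}$. There are at most $2n^2$ links. By a union bound, we can fix a restriction under which every link has more than $s$ free variables and every output function has a decision tree of depth at most $s$. Fix these trees as well.

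**Step 3: A random layout.** We work in the unscaled grid and treat the edges $e$ of $\Gamma_M$ independently. For a horizontal edge, take its left hub as the origin and choose $h\in\{1,\dots,W-1\}$ uniformly. Let $P_e$ be the path

$$
(0,0)\to(W,0)\to(W,h)\to(2W,h)\to(2W,0)\to(3W,0).
$$

Choose the *door* of $e$ uniformly among the $W$ links at height $h$. Treat vertical edges by reflection. The paths meet only at hubs, and each has at most $5W$ links. Each door is uniform among $W(W-1)$ links.

Let $R_e$ consist of the cells of all links with an end on $P_e$. Then $|R_e|=O(Wt^2)$, and $R_e$ is disjoint from the door locks of other edges.

Given this layout, choose $x$ uniformly among the assignments that extend the restriction, have odd parity on the links of the paths, and have even parity on all other links. Let $x^e$ be $x$ with the first free variable of the door of $e$ flipped.

**Step 4: No cell finds another door.** Every link has more than $s$ free variables. Therefore, conditional on any layout, any $s$ free variables of $x$ are independent uniform bits. The same holds for $x^e$. It follows that the set of variables queried by a fixed decision tree, on either input, is independent of the layout.

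For $e'\ne e$, the door of $e'$ is independent of $R_e$. So, conditional on a given cell lying in $R_e$, a given tree of that cell queries the door of $e'$ on a given one of the inputs $x,x^e$ with probability at most $s/(W(W-1))$.

Sum over $e$, $e'$, the cells of $R_e$, the memory states, the output bits and the two inputs. The expected number of such events is

$$
O\!\left(M^4\cdot Wt^2\cdot K(m+3)\cdot\frac{s}{W(W-1)}\right)
=O\!\left(\frac{M^4t^2K^2s}{W}\right).
$$

This is less than 1 when $c_1$ is large. Fix a layout and an assignment $x$ for which none of these events occurs.

**Step 5: The local family.** For a subgraph $y$ of $\Gamma_M$, obtain $x^y$ from $x$ by flipping the first free variable in the door of every edge $e$ with $y_e=0$. Put $Z_y=Z(x^y)$.

The passable links are exactly the links of the paths $P_e$, except for the doors with $y_e=0$. Each link is a forest. This gives (a) and (c) of Definition 4.1. For (a), note that a walk entering an impassable link at a hub $v$ stays in $R_e$ for any edge $e$ at $v$.

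For (b), fix a cell of $R_e$. Its incident walls depend only on $y_e$. The assignment $x^y$ differs from $x$ (if $y_e=1$) or from $x^e$ (if $y_e=0$) only in the doors of other edges. By Step 4, the decision trees of this cell query none of those doors on $x$ or on $x^e$. They therefore follow the same branches on $x^y$, and their outputs depend only on $y_e$.

The family is local, so by Lemma 4.1 the policy fails on a one-cycle maze. ∎
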